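# Provable Model-based Optimization from Pairwise Comparisons: Pay Only for Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the optimization of a nonlinear utility from a known model class when the only feedback is a noisy comparison between two actions. Existing general guarantees grow with the action dimension, the number of actions, or the Eluder dimension. We show that none of these is needed when the noise rate is bounded away from $1/2$.

With one comparison per round and adversarial contexts, our algorithm has local regret bounded by Talagrand's $\gamma_1$ functional of the gradient class. This is optimal up to a universal constant for every ideal-point class, horizon and flip probability. A second algorithm escapes saddle points: for a finite class $\mathcal F$, it finds an approximate local maximum with $O(\log|\mathcal F|)$ comparisons, whatever the dimension and accuracy. In one dimension, our first result gives the optimal $O(k)$ regret for contextual search over classes of covering dimension $k$, improving the $O(k^2)$ bound of Liu, Paes Leme and Schneider.

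## 1 Introduction

In recommendation and in learning from human feedback, a user can often say which of two outcomes is better but cannot score them. The theory of this feedback has two main branches.

The first is model-free. It estimates ascent directions from comparisons and pays for the action dimension $d$ (Jamieson et al., 2012; Saha et al., 2021). For smooth nonconcave utilities, Zhang and Li (2024) reach an $\epsilon$-stationary point with $\widetilde O(d/\epsilon^2)$ comparisons, and a second-order stationary point with $\widetilde O(d/\epsilon^{2.5})$. Wang et al. (2026) reach a stationary point with $\widetilde O(d^2/\epsilon^{1.5})$ comparisons when the Hessian is Lipschitz. These methods need many queries to the same function, so they cannot serve a stream of users who each answer one question.

The second branch assumes a model class. Its bounds grow with the number of actions (Saha and Krishnamurthy, 2022) or with an Eluder dimension (Chen et al., 2022; Sekhari et al., 2023). The Eluder dimension is exponential already for a single ReLU unit (Dong, Yang and Ma, 2021).

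For bandits with exact numerical rewards, Dong, Yang and Ma avoided both costs by aiming at local optima. They fit a model online, play the maximizer of the resulting *virtual* reward, and train the model on random projections of the real derivatives at that action. Comparisons do not supply these projections, because a utility and any increasing transformation of it give the same answers. This leads to our question:

> Can a local optimum be found from noisy comparisons at a cost equal to the number of bits needed to describe the model?

We have not seen the question posed in this generality, but its one-dimensional case has a published gap. In *contextual search*, a learner guesses the value of an unknown function at a context and is told "higher" or "lower". For classes of covering dimension $k$, Liu, Paes Leme and Schneider (2021) bound the total absolute error by $O(k^2)$. For $k$-dimensional linear classes they obtain $O(k\log k)$. The lower bound is $\Omega(k)$ in both cases, and we know of no better horizon-free upper bounds.

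We answer the question affirmatively. Suppose each answer is flipped with probability $(1-\beta)/2$ and gradients have norm at most one. The local regret is the sum of the gradient norms at the chosen actions, corrected for constraints.

**Theorem 1.1** (Informal version of Theorems 3.1, 3.2 and 5.1). *With one comparison per round, Algorithm 1 has expected local regret $O((1+\gamma_1)/\beta^2)$, where $\gamma_1$ is Talagrand's functional of the gradient class. It finds an $\epsilon$-stationary point with $O(\beta^{-2}\log N(\epsilon/60))$ comparisons, where $N$ is the covering number of that class. Both bounds are tight, up to constant factors in the bound and in the covering radius, for every ideal-point class $\{a\mapsto-\|a-\theta\|^2/2:\theta\in\Theta\}$.*

For constant $\beta$, this gives the following results (see Section 3.1).

1. **Concave utilities.** The ordinary regret on bounded convex action sets is $O(\log|\mathcal F|)$ for a finite class, and $O(s\log(ed/s))$ for $s$-sparse linear utilities. Neither bound depends on the horizon.
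2. **Contextual search.** The regret is $O(k)$, even with noise. This closes both gaps above.
3. **Neural networks.** A smooth network with $P$ parameters needs $O(P\log(1/\epsilon))$ comparisons for a stationary point. An $\ell_1$-bounded two-layer network of any width needs $O(\epsilon^{-4}\log 2d)$.
4. **Games.** The same bounds hold for learning first-order Nash equilibria from the players' preferences.

A stationary point may be a saddle. Our second result uses the curvature predicted by the models to avoid saddles.

**Theorem 1.2** (Informal version of Theorem 4.2). *Algorithm 2 outputs an $\epsilon$-approximate local maximum with $O(\beta^{-2}\log N_2)$ comparisons, where $N_2$ is the $C^2$ covering number of the class at radius $\mathrm{poly}(\epsilon/d)$.*

These are statistical results, and our algorithms are not computationally efficient in general. They also need a class of small entropy, so they do not improve the model-free bounds for the class of all smooth functions.

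**Maximizing vs. balancing the virtual model.** We keep the principle of Dong, Yang and Ma: act where the virtual model sees no improvement, and test it there along one random direction. Since only directions are observable, we average the *normalized* gradients of the models. This average need not be the gradient of any function, so we choose a zero of it instead of a maximizer. At that point the models' predictions cancel for every comparison. A model that correctly predicts room for improvement then gains a constant factor in weight, however small the improvement is. This removes the polynomial dependence on $1/\epsilon$.

**Organization.** Section 2 defines the problem. Sections 3 and 4 give the first-order and second-order results. Section 5 gives lower bounds, and Section 6 discusses further related work. Appendices A, B and C prove the results of Sections 5, 3 and 4, respectively. Appendix D contains a helper lemma.

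## 2 Problem Setup and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\mathbb B$ for the closed unit ball. The symbol $\lesssim$ hides universal constants.

### 2.1 Dueling Bandits with Nonlinear Utility

In round $t$, an adaptive adversary reveals a context $x_t$. The context determines a compact convex action set $\mathcal A_t\subset\mathbb R^d$ with nonempty interior. The learner chooses an action $a_t\in\mathcal A_t$ and a duel $(a_t^+,a_t^-)\in\mathcal A_t^2$. It observes $y_t\in\{\pm1\}$, a noisy comparison of the duel under an unknown utility $f^\star(x_t,\cdot)$.

Ordinary optimization is the case of a single context. We usually omit the context from the notation. All derivatives are taken in the action.

**Assumption 2.1.** The utility $f^\star$ belongs to a known class $\mathcal F$. For every $f\in\mathcal F$ and every context, $\nabla f$ is $L$-Lipschitz and has norm at most $G$ on the action set.

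**Assumption 2.2.** Let $\bar y_t$ be the mean of $y_t$ conditioned on everything that precedes it. There are known $\beta\in(0,1]$ and $\kappa\ge1$ such that $|\bar y_t|\le\kappa\beta$ always, and
$$\bar y_t\cdot\operatorname{sign}\big(f^\star(a_t^+)-f^\star(a_t^-)\big)\ge\beta\qquad\text{whenever }f^\star(a_t^+)\ne f^\star(a_t^-).$$

Independent flips with probability $(1-\beta)/2$ correspond to $\kappa=1$. Taking $\kappa=1/\beta$ lets an adversary choose any smaller flip probability in each round. Theorem 5.3 shows that dimension-free bounds can fail without such a margin.

**Local regret.** Let $\mathcal N_t(a)=\{n:\langle n,a'-a\rangle\le0\ \ \forall a'\in\mathcal A_t\}$ be the normal cone at $a$. Define
$$\mathrm{res}_t=\operatorname{dist}\big(\nabla f^\star(a_t),\mathcal N_t(a_t)\big),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{res}_t .$$
At an interior point, $\mathrm{res}_t$ is the gradient norm. An action is *$\epsilon$-stationary* if its residual is at most $\epsilon$.

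If $f^\star$ is concave, then $f^\star(a)-f^\star(a_t)\le\langle\nabla f^\star(a_t)-n,\,a-a_t\rangle$ for all $a\in\mathcal A_t$ and $n\in\mathcal N_t(a_t)$. Therefore
$$\max_{a\in\mathcal A_t}f^\star(a)-f^\star(a_t)\le\operatorname{diam}(\mathcal A_t)\cdot\mathrm{res}_t. \tag{1}$$
The duels of Algorithm 1 can be placed arbitrarily close to $a_t$, so (1) also controls the regret of the two compared actions. Our lower bounds allow arbitrary duels.

### 2.2 Preliminary on Covering and Chaining

We equip $\mathcal F$ with the distance $D(f,h)=\sup_{x,a}\|\nabla f(x,a)-\nabla h(x,a)\|$. Let $N(\epsilon)$ be the smallest size of an $\epsilon$-cover contained in $\mathcal F$. For an integer $m\ge0$, define
$$\Gamma_m=\inf\ \sup_{f\in\mathcal F}\ \sum_{n=0}^m2^nD(f,\mathcal F_n),$$
where the infimum is over subsets $\mathcal F_n\subset\mathcal F$ with $|\mathcal F_0|=1$ and $|\mathcal F_n|\le2^{2^n}$. This is a truncation of the functional $\gamma_1$ (Talagrand, 2014), so $\Gamma_m\le\gamma_1$.

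Let $e_n=\inf\{\epsilon:N(\epsilon)\le2^{2^n}\}$. Since $\sum_n2^n\mathbb 1[e_n>\epsilon]\le2\log_2N(\epsilon)$, we have
$$\Gamma_m\le2G+\sum_{n=1}^m2^ne_n\lesssim G+\int_0^{2G}\log N(\epsilon)\,d\epsilon. \tag{2}$$

## 3 Model-based Algorithms for Nonlinear Dueling Bandits

**What the analysis needs.** Our online learner keeps weights on finitely many *experts*. Expert $i$ consists of a model $h_i\in\mathcal F$ and a scale $\epsilon_i>0$. We design the action and the update to have two properties:

(i) the total weight does not grow in expectation;

(ii) an accurate expert never loses log-weight in expectation, and gains a fixed amount whenever the residual is large compared with its scale.

Together they bound the number of rounds with a large residual.

**Normalized virtual gradients.** For $\epsilon>0$, let
$$S_\epsilon(g)=\min\big\{1,(\|g\|/\epsilon-1)_+\big\}\cdot\frac{g}{\|g\|},\qquad S_\epsilon(0)=0 .$$
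This continuous map vanishes when $\|g\|\le\epsilon$ and returns a unit vector when $\|g\|\ge2\epsilon$. An expert therefore abstains when its gradient is too short for the direction to be reliable. Abstention is what allows all scales to share one action.

**Handling constraints.** We search over the enlarged set $\mathcal A_t+\mathbb B$. For a point $p$ in this set, let $a$ be its projection onto $\mathcal A_t$ and let $\rho=\|p-a\|\in[0,1]$. Put $\nu=(p-a)/\rho$, with $\nu=0$ if $\rho=0$. Then $\nu\in\mathcal N_t(a)$.

Let $g^\nu=g-\langle g,\nu\rangle_+\nu$ be the vector $g$ with its outward component removed. The prediction of expert $i$ is
$$v_i(p)=(1-\rho)\,S_{\epsilon_i}\big(\nabla h_i(a)\big)+\rho\,S_{\epsilon_i}\big(\nabla h_i(a)^\nu\big). \tag{3}$$

> **Algorithm 1: Virtual Balance**
>
> Input: experts $(h_i,\epsilon_i)$ and positive weights with $\sum_iw_1(i)\le1$.
>
> Set $\eta=\beta/24$ and choose $0<r_0\le\min_i\epsilon_i/(20\kappa L\sqrt d)$.
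>
> For $t=1,\dots,T$:
>
> 1. Observe the context. Find $p_t\in\mathcal A_t+\mathbb B$ with $\sum_iw_t(i)v_i(p_t)=0$. Let $a_t,\nu_t$ be its projection and direction, and write $v_{t,i}=v_i(p_t)$.
> 2. Draw a standard Gaussian $u_t\in\mathbb R^d$. With equal probability, set $q_t=\langle u_t,\nu_t\rangle\nu_t$ or $q_t=u_t-\langle u_t,\nu_t\rangle\nu_t$.
> 3. Choose $a_t^\pm\in\mathcal A_t$ within distance $r_0$ of $a_t$, with $a_t^+-a_t^-$ a positive multiple of $q_t$. Observe $y_t$.
> 4. Set $w_{t+1}(i)=w_t(i)\exp\big(\eta y_t\langle v_{t,i},q_t\rangle-2\eta^2\|v_{t,i}\|^2\big)$.

Lemma 3.3 shows that step 1 has a solution, and we take the lexicographically first one. Step 3 is possible because $\mathcal A_t$ has interior points arbitrarily close to $a_t$.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\beta^2T\ge1$. Let $m=\lfloor\log_2(\beta^2T)\rfloor$. With the experts specified in Appendix B.4, Algorithm 1 satisfies*
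$$\mathbb E[\mathrm{Reg}(T)]\lesssim\frac{G+\kappa\Gamma_m}{\beta^2}.$$

The dimension and the smoothness $L$ affect only the size of the duels. Experts at a single scale give a sample complexity bound.

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. Run Algorithm 1 with uniform weights on a smallest $\epsilon/(60\kappa)$-cover, with all scales equal to $\epsilon/3$. For every $T$,*
$$\mathbb E\,\big|\{t\le T:\mathrm{res}_t\ge\epsilon\}\big|\le288\,\beta^{-2}\log N\big(\epsilon/(60\kappa)\big).$$
*In particular, once $T$ is at least ten times this bound, a uniformly chosen $a_t$ is $\epsilon$-stationary with probability at least $0.9$.*

### 3.1 Instantiations of Theorem 3.1

Here $\beta$ and $\kappa$ are constants. The calculations are in Appendix B.5.

**Finite classes and sparse linear utilities.** A finite class with at least two elements has local regret $O(G\log|\mathcal F|)$. The class $\{\langle\theta,\cdot\rangle:\|\theta\|\le1,\ \|\theta\|_0\le s\}$ has local regret $O(s\log(ed/s))$. By (1), local regret bounds ordinary regret whenever $f^\star$ is concave. The other models need not be concave.

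**Contextual search.** Let $\mathcal G$ be a class of functions from contexts to $[-1,1]$, with sup-norm covering numbers at most $\epsilon^{-k}$ for $\epsilon\le1/2$, where $k\ge1$. Algorithm 1 guesses an unknown $g^\star\in\mathcal G$ from noisy higher/lower feedback with expected total absolute error $O(k)$. For linear functions on the unit ball of $\mathbb R^k$ with weights of norm at most one, the bound is also $O(k)$.

**Neural networks.** Suppose $\mathcal F$ is indexed by the unit ball of $\mathbb R^P$ and $D(f_\theta,f_{\theta'})\le\Lambda\|\theta-\theta'\|$. Then the local regret is $O(GP\log(2+\Lambda/G))$, and $O(P\log(2+\Lambda/\epsilon))$ comparisons find an $\epsilon$-stationary point.

Norm bounds can replace the parameter count. Consider networks $\sum_jc_j\sigma(\langle\omega_j,a\rangle)$ of arbitrary width on $\mathbb B$, with $\|c\|_1\le1$, $\|\omega_j\|_1\le1$ and $|\sigma'|,|\sigma''|\le1$. Their local regret is $O(T^{3/4}(\log2d)^{1/4})$, and their sample complexity is $O(\epsilon^{-4}\log2d)$.

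**Equilibria.** Consider a game in which each player has a utility from a known class, with own-action gradient Lipschitz in the joint action. In each round a mediator proposes a joint action, and each player compares two small unilateral deviations. Theorem 3.1 then holds for all players simultaneously. In concave games, (1) bounds the cumulative Nash gap. Without a model class, this task includes finding Brouwer fixed points, which takes exponentially many queries (Hirsch et al., 1989; Babichenko, 2016).

### 3.2 Proof Sketch for Theorem 3.1

Write $\mathbb E_t$ for expectation given the history and the context of round $t$. The first lemma follows from Brouwer's theorem, because the predictions (3) never point out of the enlarged set.

**Lemma 3.3.** *For any nonnegative weights, the field $\sum_iw(i)v_i$ has a zero in $\mathcal A_t+\mathbb B$.*

At that zero, the first-order terms of the update cancel for every query and every answer. This gives property (i).

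**Lemma 3.4.** $\mathbb E_t\sum_iw_{t+1}(i)\le\sum_iw_t(i)$.

Call expert $i$ *accurate* if $D(f^\star,h_i)\le\epsilon_i/(20\kappa)$. The sign of a Gaussian projection has constant correlation with the projection itself, in any dimension. This gives property (ii).

**Lemma 3.5.** *If expert $i$ is accurate, then*
$$\mathbb E_t\log\frac{w_{t+1}(i)}{w_t(i)}\ge\frac{\beta^2}{288}\,\mathbb 1[\mathrm{res}_t\ge3\epsilon_i].$$

Lemma 3.4 and Jensen's inequality imply $\mathbb E\log w_{T+1}(i)\le0$. Summing Lemma 3.5 therefore shows that every accurate expert satisfies
$$\mathbb E\,\big|\{t\le T:\mathrm{res}_t\ge3\epsilon_i\}\big|\le288\,\beta^{-2}\log\frac1{w_1(i)}. \tag{4}$$
Theorem 3.2 is immediate from (4). Theorem 3.1 follows by summing (4) over dyadic scales, as shown in Appendix B.4.

## 4 Model-based Escape from Saddle Points

A zero of the averaged field may be a saddle of every model, so second-order guarantees require a different choice of action. We consider a single context and interior optima.

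**Assumption 4.1.** The action set is $\mathcal A=\mathcal K+\mathbb B$ for a known compact convex set $\mathcal K$, and $f^\star\in\mathcal F$. Every $f\in\mathcal F$ has $\|\nabla^2f\|\le1$ and a $1$-Lipschitz Hessian on $\mathcal A$. There is $a_0\in\mathcal K$ such that $f(a)\le f(a_0)$ for all $f\in\mathcal F$ and $a\in\mathcal A\setminus\mathcal K$.

The unit constants can be arranged by rescaling the utility. The last condition holds, for example, for bounded networks minus a quadratic regularizer when $\mathcal K$ is a large ball.

Call $a$ an *$\epsilon$-local maximum* of $f$ if $\|\nabla f(a)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2f(a))\le\epsilon$. Let $N_2$ be the covering number of $\mathcal F$ in the norm $\sup_a\max\{|f(a)|,\|\nabla f(a)\|,\|\nabla^2f(a)\|\}$. For $\epsilon\in(0,1)$, set
$$s=\frac{\epsilon}{4d^2},\qquad r=\frac{s^3}{100d},\qquad\tau=r^4 .$$

Let $\mathcal H\subset\mathcal F$ be a smallest $(\tau/2)$-cover in this norm. For a distribution $w$ on $\mathcal H$, define
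$$W(a,a')=w\{h:h(a)>h(a')+\tau\}.$$
A pair of actions is *$\mu$-splitting* if both $W(a,a')>\mu$ and $W(a',a)>\mu$.

> **Algorithm 2: Virtual Consensus**
>
> Set $\mu=\delta/1100$ and $M=\lceil\mu^{-1}\log(2|\mathcal H|)\rceil$. Let $w$ be uniform on $\mathcal H$.
>
> Repeat until $M$ actions have been recorded, renormalizing $w$ after each step:
>
> - If a $\mu$-splitting pair exists, compare it $\lceil2\beta^{-2}\log(4/\mu)\rceil$ times and take a majority vote. Halve the weight of every model that prefers the loser by more than $\tau$.
> - Otherwise, record the action $\hat a$ given by Lemma 4.3. Double the weight of every model for which $\hat a$ is not an $(\epsilon/2)$-local maximum.
>
> Output a uniformly random recorded action.

**Theorem 4.2.** *Suppose Assumptions 2.2 and 4.1 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 outputs an $\epsilon$-local maximum of $f^\star$. Its expected number of comparisons is*
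$$O\left(\frac{\log(2/\delta)}{\beta^2\delta}\,\log\big(2N_2(\tau/2)\big)\right).$$

For constant $\beta$ and $\delta$, a finite class needs $O(\log|\mathcal F|)$ comparisons. If the class is a $\Lambda$-Lipschitz image of the unit ball of $\mathbb R^P$ in the norm above, it needs $O(P\log(2d(1+\Lambda)/\epsilon))$.

The proof has two steps. When no comparison splits the models, their preferences have a nearly unanimous winner.

**Lemma 4.3.** *If there is no $\mu$-splitting pair, then some $\hat a\in\mathcal K$ satisfies*
$$w\{h:h(a)>h(\hat a)+2\tau\}\le2\mu\qquad\text{for every }a\in\mathcal A. \tag{5}$$

Each model could still have its own narrow escape direction at $\hat a$. But then the normalized Hessians of the models would differ, and comparing two suitably scaled steps from $\hat a$ would split them.

**Lemma 4.4.** *If there is no $\mu$-splitting pair and $\hat a\in\mathcal K$ satisfies (5), then $\hat a$ is an $(\epsilon/2)$-local maximum for a set of models of weight at least $1-700\mu$.*

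Appendix C proves both lemmas and the theorem.

## 5 Lower Bounds

We show that (a) the entropy bounds are tight, (b) global optimization is intractable, and (c) noise without a margin can force a dependence on the dimension. All three results use a single context.

**Optimality for every ideal-point class.** For $\Theta\subset\mathcal A$, let $\mathcal F_\Theta=\{a\mapsto-\|a-\theta\|^2/2:\theta\in\Theta\}$. The distance $D$ on this class is the Euclidean distance on $\Theta$.

**Theorem 5.1.** *Consider $\mathcal F_\Theta$, with answers flipped independently with probability $(1-\beta)/2$.*

*(a) If $\beta^2T\ge1$ and $m=\lfloor\log_2(\beta^2T)\rfloor$, every algorithm has $\sup_\theta\mathbb E_\theta[\mathrm{Reg}(T)]\ge\Gamma_m/(1024\beta^2)$.*

*(b) Suppose an algorithm uses $T$ comparisons and, for every $\theta$, outputs an $\epsilon$-stationary point with probability at least $1/2$. Then $T\ge(\log N(2\epsilon)-\log4)/(2\beta^2)$.*

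If $\operatorname{diam}\mathcal A\lesssim\operatorname{diam}\Theta$, we may take $G=\operatorname{diam}\mathcal A\lesssim\Gamma_m$. Theorems 3.1 and 5.1 then determine the minimax local regret: it equals $\Gamma_m/\beta^2$ up to universal constants.

**Intractability of global optimization.** The next two results adapt Theorems 5.1 and 5.4 of Dong, Yang and Ma to comparisons.

**Theorem 5.2.** *On $\mathbb B$, let $f_\theta(a)=-\|a\|^2/2+10^4(\langle\theta,a\rangle-0.9)_+^4$ for unit vectors $\theta$. Finding a $1/4$-optimal action with probability $1/2$ requires $e^{\Omega(d)}$ comparisons, even without noise.*

**Noise without a margin.** In the Bradley–Terry model, $\bar y_t=\tanh\big((f^\star(a_t^+)-f^\star(a_t^-))/2\big)$.

**Theorem 5.3.** *For the class of the $d$ coordinate functions on $\mathbb B$, finding a $0.1$-stationary point with probability $3/4$ requires $\Omega(d)$ Bradley–Terry comparisons.*

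## 6 Additional Related Work

Model-free comparison methods can exploit sparse gradients (Cai et al., 2022). Scheinberg and Xiong (2026) study comparison-based optimization without a specified objective function. The ideal-point model is studied by Massimino and Davenport (2021). Blum et al. (2024) obtain a total cost of order $d$ for it under a monotone adversary.

Querying a weighted median is classical. Nowak (2011) gives geometric conditions under which generalized binary search takes logarithmically many queries, and Emamjomeh-Zadeh et al. (2016) treat graphs with directional feedback. Paes Leme et al. (2022) use density updates for contextual search with corruptions. Komargodski et al. (2017) observe that total search problems with succinct instances have small query complexity. Their argument pays for checking a full certificate at each halving step, whereas our first algorithm uses one bit per step. Lemma 4.3 is related to the existence of supermajority winners (Greenberg, 1979).

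Several of our tools come from earlier work. Choosing a fixed point at which all bets cancel is the method of defensive forecasting and forecast hedging (Vovk et al., 2005; Foster and Hart, 2021). Abstaining experts appear in Freund et al. (1997). The correlation between a Gaussian projection and its sign underlies one-bit compressed sensing (Plan and Vershynin, 2013). An entropy integral like (2) bounds realizable online regression with full feedback (Doron-Arad et al., 2026).

## 7 Conclusion

Under a noise margin, the entropy of the model class bounds the cost of local optimization from comparisons, and the first-order bounds are tight on every ideal-point class. Three questions remain.

1. For which exponentially large classes can the balanced action be computed efficiently?
2. Theorem 4.2 uses a covering radius polynomial in $\epsilon/d$. Does a radius depending only on $\epsilon$ suffice?
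3. Is the factor $\kappa$ necessary when an adversary controls the flip probabilities?

## A Missing Proofs in Section 5

### A.1 Proof of Theorem 5.1

The gradient $\theta-a$ has nonpositive inner product with every normal vector at $a$, so $\mathrm{res}_t=\|\theta-a_t\|$.

Let $P_\theta$ be the law of the interaction under $\theta$, and let $P_0$ be its law when all answers are fair coins. Each answer contributes at most $\beta^2$ to $\mathrm{KL}(P_\theta\|P_0)$. For an event $E$ determined by the first $t$ answers and independent randomness, data processing gives
$$t\beta^2\ge P_\theta(E)\log\frac1{P_0(E)}-\log2 .$$
Hence
$$P_\theta(E)\ge\tfrac12\quad\Longrightarrow\quad P_0(E)\ge\tfrac14e^{-2\beta^2t}. \tag{6}$$

*Part (b).* Take a maximal subset of $\Theta$ with pairwise distances greater than $2\epsilon$. It has at least $N(2\epsilon)$ points. The closed $\epsilon$-balls around these points are disjoint. By (6), each contains the output with $P_0$-probability at least $e^{-2\beta^2T}/4$. Summing these probabilities proves the claim.

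*Part (a).* Let $R=\sup_\theta\mathbb E_\theta[\mathrm{Reg}(T)]$ and $b=\lfloor\beta^{-2}\rfloor\ge\beta^{-2}/2$. We use the algorithm to construct sets $\Theta_n$ that bound $\Gamma_m$.

First we bound the diameter. For $t\le\lceil b/16\rceil$, the action $a_t$ depends on fewer than $b/16$ answers. By Pinsker's inequality and the triangle inequality through $P_0$, its laws under any $\theta$ and $\theta'$ have total variation distance at most $1/2$. Thus
$$\mathbb E_\theta\|a_t-\theta\|+\mathbb E_{\theta'}\|a_t-\theta'\|\ge\|\theta-\theta'\|/2 .$$
Summing over these rounds gives $\operatorname{diam}\Theta\le64R/b$.

Next, define blocks of rounds $I_0=\{1,\dots,b\}$ and $I_n=\{b2^{n-1}+1,\dots,b2^n\}$ for $1\le n\le m$. They lie in $[T]$. Let $A_n$ be the action at a uniformly random round of $I_n$, and put $r_n(\theta)=\mathbb E_\theta\|A_n-\theta\|$. Since $|I_n|\ge b2^{n-1}$,
$$\sum_{n=0}^m2^nr_n(\theta)\le2R/b .$$
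By Markov's inequality and (6), the closed ball of radius $2r_n(\theta)$ around $\theta$ contains $A_n$ with $P_0$-probability at least $e^{-2^{n+1}}/4\ge2^{-2^{n+3}}$.

Fix $\zeta>0$ and select such balls greedily. At each step, consider the balls disjoint from all selected ones, and choose one whose $r_n$ is within $\zeta$ of their infimum. The probability bound shows that the process stops after at most $2^{2^{n+3}}$ steps. Let $\Theta_{n+3}$ be the set of selected centers.

For any $\theta$, let $\theta'$ be the first selected center whose ball meets the ball of $\theta$. Then $r_n(\theta')\le r_n(\theta)+\zeta$, so
$$\operatorname{dist}(\theta,\Theta_{n+3})\le4r_n(\theta)+2\zeta .$$
Take $\Theta_0,\Theta_1,\Theta_2$ to be singletons and let $\zeta\to0$. We obtain
$$\Gamma_m\le7\operatorname{diam}\Theta+32\sup_\theta\sum_{n=0}^m2^nr_n(\theta)\le512R/b\le1024\beta^2R. \qquad\blacksquare$$

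### A.2 Proof of Theorem 5.2

We have $f_\theta(\theta)=1/2$. Outside the cap $\{a:\langle\theta,a\rangle>0.9\}$, we have $f_\theta(a)=-\|a\|^2/2\le0$. A successful output must therefore lie in the cap.

Draw $\theta$ uniformly from the sphere and run the algorithm on $-\|a\|^2/2$. Its $2T$ queried points and its output are independent of $\theta$. By the spherical cap bound, each lies in the cap with probability at most $e^{-0.4d}$. If none does, the run on $f_\theta$ is identical and fails. Success with probability $1/2$ thus requires $(2T+1)e^{-0.4d}\ge1/2$. $\blacksquare$

### A.3 Proof of Theorem 5.3

Let $P_i$ be the law under the $i$-th coordinate function, and let $P_0$ be the law under fair answers. A duel with utility difference $\Delta$ contributes $\log\cosh(\Delta/2)\le\Delta^2/8$ to $\mathrm{KL}(P_0\|P_i)$. Since $\|a_t^+-a_t^-\|^2\le4$, we get $\sum_i\mathrm{KL}(P_0\|P_i)\le T/2$.

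A $0.1$-stationary point for the $i$-th function satisfies $a_i^2\ge0.99$, so the $d$ success events are disjoint. By Pinsker's and Jensen's inequalities, the average success probability is at most $1/d+\sqrt{T/(4d)}$. For $d\ge2$, this reaches $3/4$ only if $T\ge d/4$. $\blacksquare$

## B Missing Proofs in Section 3

### B.1 Proof of Lemma 3.3

Each $v_i$ is continuous where $\rho>0$. It is also continuous where $\rho=0$, because the second term of (3) has norm at most $\rho$.

Let $V=\sum_iw(i)v_i$, and let $\Pi$ be the projection onto $\mathcal A_t+\mathbb B$. Brouwer's theorem gives a point with $p=\Pi(p+V(p))$. Thus $V(p)$ lies in the normal cone of $\mathcal A_t+\mathbb B$ at $p$.

If $\rho<1$, then $p$ is an interior point and $V(p)=0$. If $\rho=1$, the ball $a+\mathbb B$ lies in the enlarged set and has $p$ on its boundary. Hence $V(p)=c\nu$ for some $c\ge0$. In this case (3) gives $\langle v_i(p),\nu\rangle\le0$ for every $i$, so $c=0$. $\blacksquare$

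### B.2 Proof of Lemma 3.4

Fix an expert and write
$$z=\eta y_t\langle v_{t,i},q_t\rangle,\qquad\vartheta=\eta\|v_{t,i}\|\le1/24,\qquad c=2\vartheta^2 .$$
Taylor's theorem gives
$$e^{z-c}\le1+z-c+(z^2+c^2)e^{|z|}.$$

Given the type of query in step 2, $\langle v_{t,i},q_t\rangle$ is a centered Gaussian with variance at most $\|v_{t,i}\|^2$. Therefore $|z|$ is stochastically dominated by $\vartheta|Z|$, where $Z$ is standard Gaussian. Using $|Z|\le(1+Z^2)/2$, both $\mathbb E[e^{|Z|/24}]$ and $\mathbb E[Z^2e^{|Z|/24}]$ are at most $e^{1/48}(23/24)^{-3/2}<1.1$. It follows that
$$\mathbb E_t\big[(z^2+c^2)e^{|z|}\big]\le1.1(\vartheta^2+4\vartheta^4)\le c .$$

Thus $\mathbb E_t\,w_{t+1}(i)\le w_t(i)\big(1+\eta\,\mathbb E_t[y_t\langle v_{t,i},q_t\rangle]\big)$. Summing over $i$ and using $\sum_iw_t(i)v_{t,i}=0$ completes the proof. $\blacksquare$

### B.3 Proof of Lemma 3.5

We drop the indices $t$ and $i$, and write $g=\nabla f^\star(a)$. For every vector $b$,
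$$\mathbb E|\langle b,q\rangle|=\frac{\|b-\langle b,\nu\rangle\nu\|+|\langle b,\nu\rangle|}{\sqrt{2\pi}}\in\big[\|b\|/3,\ \|b\|\big]. \tag{7}$$

*Step 1: the true gradient.* Let $a^+-a^-=\lambda q$ with $\lambda>0$. Smoothness gives
$$|f^\star(a^+)-f^\star(a^-)-\lambda\langle g,q\rangle|\le\lambda Lr_0\|q\|.$$
Let $b\in\{g,g^\nu\}$. The query $q$ is either parallel or orthogonal to $\nu$, so $\langle b,q\rangle$ equals either $\langle g,q\rangle$ or $0$.

If $|\langle b,q\rangle|>Lr_0\|q\|$, the utility difference has the sign of $\langle b,q\rangle$, and hence $\bar y\langle b,q\rangle\ge\beta|\langle b,q\rangle|$. Otherwise we use $|\bar y|\le\kappa\beta$. In both cases,
$$\bar y\langle b,q\rangle\ge\beta|\langle b,q\rangle|-2\kappa\beta Lr_0\|q\|.$$
By (7), the bound $\mathbb E\|q\|\le\sqrt d$ and the choice of $r_0$,
$$\mathbb E[y\langle b,q\rangle]\ge\beta\|b\|/3-\beta\epsilon/10 .$$

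*Step 2: the expert's gradient.* Let $b'$ be $\nabla h(a)$ or $\nabla h(a)^\nu$, matching the choice of $b$. The map $g\mapsto g^\nu$ is a projection onto a convex set, so accuracy gives $\|b'-b\|\le\epsilon/(20\kappa)$. If $\|b'\|\ge\epsilon$, then
$$\mathbb E[y\langle b',q\rangle]\ge\frac{\beta\|b'\|}3-\beta\epsilon\Big(\frac1{60}+\frac1{10}+\frac1{20}\Big)\ge\frac{\beta\|b'\|}6 .$$
The term $1/20$ comes from $|\mathbb E[y\langle b'-b,q\rangle]|\le\kappa\beta\|b'-b\|$. If $\|b'\|<\epsilon$, then $S_\epsilon(b')=0$. So in every case,
$$\mathbb E[y\langle S_\epsilon(b'),q\rangle]\ge\beta\|S_\epsilon(b')\|/6 .$$

*Step 3: the gain.* Let
$$\chi=(1-\rho)\|S_\epsilon(\nabla h(a))\|+\rho\|S_\epsilon(\nabla h(a)^\nu)\|.$$
Then $\|v\|^2\le\chi\le1$, and the expected change in log-weight is at least
$$\eta\beta\chi/6-2\eta^2\chi=\beta^2\chi/288\ge0 .$$
Since $\nu$ lies in the normal cone, $\|g\|\ge\|g^\nu\|\ge\mathrm{res}$. If $\mathrm{res}\ge3\epsilon$, both choices of $b'$ have norm at least $2\epsilon$, and therefore $\chi=1$. $\blacksquare$

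### B.4 Proof of Theorem 3.1

Choose sets $\mathcal F_0,\dots,\mathcal F_m$ that attain the infimum defining $\Gamma_m$ to within $G/\kappa$. Let $J=\lceil\log_2T\rceil+2$ and $\epsilon_j=G2^{-j}$. For each $0\le n\le m$, $h\in\mathcal F_n$ and $1\le j\le J$, create the expert $(h,\epsilon_j)$ with initial weight
$$2^{-n-1-j}/|\mathcal F_n| .$$
These weights sum to at most one. The negative logarithm of this weight is at most $2^{n+1}+j$.

Write $D_n=D(f^\star,\mathcal F_n)$, and let $K_j$ be the expected number of rounds with $\mathrm{res}_t\ge3\epsilon_j$. Let $n_j$ be the least $n\le m$ with $D_n\le\epsilon_j/(20\kappa)$, or $m+1$ if there is none. Then
$$K_j\le288\,\beta^{-2}(2^{n_j+1}+j).$$
For $n_j\le m$ this is (4). For $n_j=m+1$ it follows from $K_j\le T<\beta^{-2}2^{m+1}$.

By the definition of $n_j$,
$$2^{n_j}=1+\sum_{n<n_j}2^n\le1+\sum_{n=0}^m2^n\,\mathbb 1[\epsilon_j<20\kappa D_n].$$
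Summing a geometric series gives $\sum_j\epsilon_j2^{n_j}\le G+40\kappa\sum_n2^nD_n$. We also have $\sum_jj\epsilon_j\le2G$.

Finally, $\mathrm{res}_t\le G<3\epsilon_1$, so $\mathrm{res}_t\le3\epsilon_J+\sum_j6\epsilon_j\mathbb 1[\mathrm{res}_t\ge3\epsilon_j]$. Therefore
$$\mathbb E[\mathrm{Reg}(T)]\le3T\epsilon_J+6\sum_j\epsilon_jK_j\lesssim\beta^{-2}(G+\kappa\Gamma_m). \qquad\blacksquare$$

### B.5 Instantiations of Theorem 3.1

**Finite, sparse and parametric classes.** The respective entropies $\log N(\epsilon)$ are at most
$$\log|\mathcal F|,\qquad s\log(ed/s)+s\log(1+2/\epsilon),\qquad P\log(1+2\Lambda/\epsilon).$$
The claims follow from (2) and Theorems 3.1 and 3.2.

**Contextual search.** Take $\mathcal A=[-1,1]$ and $f_g(x,a)=-(a-g(x))^2/2$. Then $G=2$, $L=1$, the distance $D$ is the sup-norm distance on $\mathcal G$, and $\mathrm{res}_t=|a_t-g^\star(x_t)|$. Moreover,
$$f_g(x,a^+)-f_g(x,a^-)=(a^+-a^-)\Big(g(x)-\frac{a^++a^-}2\Big).$$
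Guessing the midpoint of the duel therefore supplies the comparison. If $a^+=a^-$, the answer does not affect the update. The midpoint is within $r_0\le1/T$ of $a_t$.

By (2), $\Gamma_m\lesssim k$, so the expected total error is $O(k)$. The linear class has covering numbers at most $(1+2/\epsilon)^k$, which gives the same bound.

**Two-layer networks.** Write $\nabla f(a)=\mathbb E[\varsigma\,\sigma'(\langle\omega,a\rangle)\,\omega]$. Here $(\varsigma,\omega)=(\operatorname{sign}c_j,\omega_j)$ with probability $|c_j|$, and $\omega=0$ with the remaining probability. Let $f_k$ be the average of $k$ independently sampled signed neurons. Symmetrization with Rademacher signs $\xi_i$ gives
$$\mathbb E\,D(f,f_k)\le\frac2k\,\mathbb E\sup_{a,b\in\mathbb B}\Big|\sum_{i=1}^k\xi_i\,\sigma'(\langle\omega_i,a\rangle)\,\langle\omega_i,b\rangle\Big| .$$
Both factors are bounded by one. Each factor class has Rademacher average $O(k^{-1/2})$, by Cauchy–Schwarz and the contraction inequality. The identity $4uv=(u+v)^2-(u-v)^2$ and a second contraction give the same bound for their product. Hence $k=O(\epsilon^{-2})$ equally weighted signed neurons approximate $f$ to distance $\epsilon/2$.

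On $\mathbb B$, the map $\omega\mapsto\sigma'(\langle\omega,a\rangle)\omega$ is $2$-Lipschitz. By Maurey's sampling argument, the $\ell_1$ ball has a Euclidean $\epsilon/4$-cover of log-size $O(\epsilon^{-2}\log2d)$. Rounding every neuron to this cover gives $\log N(\epsilon)\lesssim\epsilon^{-4}\log2d$. Thus $e_n\lesssim(2^{-n}\log2d)^{1/4}$, and (2) gives $\Gamma_m\lesssim T^{3/4}(\log2d)^{1/4}$.

**Equilibria.** Keep separate experts and weights for each player, with $D$ defined by a supremum over joint actions. Evaluate each player's predictions (3) at the joint projected action. The resulting fields are continuous on the product of the enlarged action sets. Brouwer's theorem on this product, followed by the argument of Appendix B.1 in each factor, makes all fields vanish simultaneously. The proofs of Lemmas 3.4 and 3.5 then apply to each player, with the other players' actions fixed during the duel.

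## C Missing Proofs in Section 4

### C.1 Proof of Lemma 4.3

It suffices to prove (5) for $a\in\mathcal K$, because every model weakly prefers $a_0$ to all other actions in $\mathcal A\setminus\mathcal K$. Suppose no suitable $\hat a$ exists. Then there is an infinite sequence $b_0,b_1,\dots$ in $\mathcal K$ with
$$w\{h:h(b_{j+1})>h(b_j)+2\tau\}>2\mu\qquad\text{for all }j .$$

We show by induction on $j$ that $W(b_j,b_i)>\mu$ whenever $i<j$. This is clear for $j=i+1$. Suppose it holds for $j$. The pair $(b_i,b_j)$ is not splitting, so $W(b_i,b_j)\le\mu$. Hence models of weight more than $\mu$ satisfy both $h(b_j)\ge h(b_i)-\tau$ and $h(b_{j+1})>h(b_j)+2\tau$. This gives $W(b_{j+1},b_i)>\mu$.

However, $\mathcal H$ consists of finitely many bounded functions. By the pigeonhole principle, some $i<j$ satisfy $|h(b_i)-h(b_j)|\le\tau$ for every $h$. Then $W(b_j,b_i)=0$, a contradiction. $\blacksquare$

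### C.2 Proof of Lemma 4.4

Let $U\in\mathbb B$ be the random vector of Lemma D.1. All actions used below lie in $\hat a+\mathbb B\subset\mathcal A$.

*Step 1: most gradients are small.* Let $\mathcal H_0=\{h:\|\nabla h(\hat a)\|\le3dr^2\}$. For $h\notin\mathcal H_0$, Lemma D.1 shows that, with probability at least $1/6$,
$$h(\hat a+r^2U)-h(\hat a)>3r^4-r^4/2>2\tau .$$
Averaging (5) over $U$ gives $w(\mathcal H\setminus\mathcal H_0)\le12\mu$. Note also that $3dr^2\le\epsilon/2$.

*Step 2: comparisons reflect curvature.* Put $M_h=-\nabla^2h(\hat a)$ and $\xi=15dr=0.15s^3$. For $h\in\mathcal H_0$ and $v\in\mathbb B$, Taylor's theorem gives
$$\Big|h(\hat a)-h(\hat a+rv)-\tfrac{r^2}2\,v^\top M_hv\Big|\le3.5\,dr^3 .$$
If $v^\top M_hv<-\xi$, then $h(\hat a+rv)-h(\hat a)>4dr^3\ge2\tau$. So (5) implies
$$w\{h\in\mathcal H_0:v^\top M_hv<-\xi\}\le2\mu\qquad\text{for all }v\in\mathbb B. \tag{8}$$
Similarly, if $v^\top M_hv-v'^\top M_hv'>\xi$, then $h(\hat a+rv')-h(\hat a+rv)>dr^3/2\ge\tau$. Since no pair is splitting,
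$$\min_{\pm}\ w\{h\in\mathcal H_0:\pm(v^\top M_hv-v'^\top M_hv')>\xi\}\le\mu\qquad\text{for all }v,v'\in\mathbb B. \tag{9}$$

*Step 3: normalizing the Hessians.* Let $\mathcal H_1=\{h\in\mathcal H_0:\lambda_{\min}(M_h)<-\epsilon/2\}$. It remains to show that $w(\mathcal H_1)\le684\mu$.

By Lemma D.1 and averaging, some $v_0\in\mathbb B$ has $|v_0^\top M_hv_0|\ge s$ on at least a ninth of the weight of $\mathcal H_1$. Define
$$s_h=v_0^\top M_hv_0,\qquad\mathcal H_2=\{h\in\mathcal H_1:s_h\ge s\},\qquad b=w(\mathcal H_2).$$
Since $s>\xi$, inequality (8) gives $b\ge w(\mathcal H_1)/9-2\mu$. It therefore suffices to prove $b\le74\mu$, and we may assume $b>4\mu$.

For $h\in\mathcal H_2$, set $Q_h=M_h/s_h$. We have $s\le s_h\le1$ and $\|Q_h\|\le1/s$.

*Step 4: the normalized forms agree in each direction.* Fix $v\in\mathbb B$ and put $\xi'=\xi/s^2=0.15s$. We claim that for every real $t$, at least one of the sets
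$$\{h\in\mathcal H_2:v^\top Q_hv>t+\xi'\},\qquad\{h\in\mathcal H_2:v^\top Q_hv<t-\xi'\}$$
has weight at most $2\mu$. There are three cases.

- If $t<0$, apply (8) to the second set.
- If $t>1/s$, the first set is empty.
- If $0\le t\le1/s$, apply (9) to $\sqrt s\,v$ and $\sqrt{ts}\,v_0$. The difference of their quadratic forms is $s\,s_h(v^\top Q_hv-t)$, and $s\,s_h\,\xi'\ge\xi$.

Let $q_+$ be the least $q$ such that $v^\top Q_hv>q$ on at most $2\mu$ weight of $\mathcal H_2$. Let $q_-$ be the greatest $q$ such that $v^\top Q_hv<q$ on at most $2\mu$ weight. Applying the claim at their midpoint shows that $q_+-q_-\le2\xi'$. Thus all but $4\mu$ of the weight of $\mathcal H_2$ lies in an interval of length $0.3s$.

Draw $h$ and $h'$ independently from $w$ conditioned on $\mathcal H_2$. Averaging over $v=U$, we conclude that
$$\Pr\big[|U^\top(Q_h-Q_{h'})U|>0.3s\big]\le8\mu/b. \tag{10}$$

*Step 5: escape directions force disagreement.* Each $h\in\mathcal H_2$ has a unit vector $v_h$ with $v_h^\top Q_hv_h<-\epsilon/2$. By (8), with probability at least $1-2\mu/b$ over $h'$,
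$$v_h^\top Q_{h'}v_h\ge-\xi/s\ge-\epsilon/4 .$$
On this event, $\|Q_h-Q_{h'}\|\ge\epsilon/4$. Lemma D.1 then gives $|U^\top(Q_h-Q_{h'})U|\ge\epsilon/(8d^2)=s/2$ with conditional probability at least $1/9$.

Comparing with (10) yields $(1-2\mu/b)/9\le8\mu/b$, that is, $b\le74\mu$. The total exceptional weight is at most $12\mu+684\mu\le700\mu$. $\blacksquare$

### C.3 Proof of Theorem 4.2

Let $h^\star\in\mathcal H$ be within $\tau/2$ of $f^\star$. We track $\log w(h^\star)$, which starts at $-\log|\mathcal H|$ and is never positive.

In a splitting step, the total weight before normalization is at most $1-\mu/2$, whichever action wins. The weight of $h^\star$ is halved only if $f^\star$ strictly prefers the loser. By the Azuma–Hoeffding inequality, this has probability at most $\mu/4$. The expected increase of $\log w(h^\star)$ is therefore at least $\mu/4$.

Call a recording step *bad* if its action is not an $(\epsilon/2)$-local maximum of $h^\star$. By Lemma 4.4, a recording step changes $\log w(h^\star)$ by at least $(\log2)\mathbb 1[\text{bad}]-700\mu$.

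Let $S$ be the number of splitting steps and $B$ the number of bad steps. Sum the increments over a bounded number of steps and apply monotone convergence. This gives
$$\frac\mu4\,\mathbb E[S]+(\log2)\,\mathbb E[B]\le\log|\mathcal H|+700\mu M\le701\mu M .$$
Thus $\mathbb E[S]\le2804M$, which proves termination and the bound on the number of comparisons.

The output is bad with probability $\mathbb E[B]/M\le701\mu/\log2\le\delta$. Finally, every $(\epsilon/2)$-local maximum of $h^\star$ is an $\epsilon$-local maximum of $f^\star$, because $\tau\le\epsilon$. $\blacksquare$

## D Helper Lemma

**Lemma D.1.** *Let $U$ have independent coordinates, each uniform on $\{-d^{-1/2},0,d^{-1/2}\}$. For every vector $g$ and symmetric matrix $Q$,*
$$\Pr\big[\langle g,U\rangle\ge\|g\|/d\big]\ge\frac16,\qquad\Pr\big[|U^\top QU|\ge\|Q\|/(2d^2)\big]\ge\frac19 .$$

*Proof.* Choose $i$ with $|g_i|\ge\|g\|/\sqrt d$ and condition on the other coordinates. One of the two nonzero values of $U_i$ gives $|\langle g,U\rangle|\ge\|g\|/d$. This event therefore has probability at least $1/3$, and the symmetry of $U$ proves the first claim.

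For the second claim, choose $i,j$ with $|Q_{ij}|\ge\|Q\|/d$ and condition on the remaining coordinates.

If $i=j$, the second difference of $U^\top QU$ over the three values of $U_i$ is $2Q_{ii}/d$. One of these three values of the form thus has magnitude at least $|Q_{ii}|/(2d)$.

If $i\ne j$, the mixed difference over the four sign patterns of $(U_i,U_j)$ is $8Q_{ij}/d$. One of these four values thus has magnitude at least $2|Q_{ij}|/d$.

In both cases, the required value occurs with conditional probability at least $1/9$. $\blacksquare$
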